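# Oversmoothing in Max-Aggregation Networks Can Take Exponential Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether randomly initialized graph neural networks with coordinatewise max aggregation oversmooth, and show that the answer depends on the order of the depth and width limits. At width $n$, on any connected graph, all node features almost surely become exactly equal, after at most $e^{O(n)}$ layers in expectation. Our main result shows that the exponential dependence is necessary. We construct a connected undirected graph with self-loops and an open set of inputs on which the infinite-width ReLU network never oversmooths. At every depth and for every weight variance, at least one seventh of the edges join features with cosine similarity at most $4/5$. At width $n$ this persists for $e^{\Omega(n)}$ layers. It also follows that no graph-independent weight variance keeps infinitely wide max-aggregation networks from exploding.

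## 1 Introduction

A graph neural network oversmooths when the features of different nodes become indistinguishable as the depth grows. The existing theory derives this from the mixing of an averaging operator. We consider networks that take a maximum over each neighborhood instead. A maximum also spreads information, and repeatedly taking local maxima of a fixed signal makes it constant once the number of rounds reaches the diameter. One might therefore expect max aggregation to oversmooth at least as quickly as averaging. We prove that random weights between the rounds can delay collapse for a number of layers exponential in the width, and prevent it at infinite width.

**Max aggregation.** Coordinatewise maxima are used in the pooling variant of GraphSAGE (Hamilton et al., 2017), in networks for point clouds (Qi et al., 2017), and in networks that imitate graph algorithms (Veličković et al., 2020). Each channel selects its own neighbor and gives weight zero to the others, so a layer has no single propagation matrix. To our knowledge, it has not been determined whether these networks oversmooth.

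**Oversmoothing.** Li et al. (2018) identified the phenomenon in graph convolutional networks. Oono and Suzuki (2020) and Cai and Wang (2020) proved exponential rates under conditions on the graph spectrum and the weight norms. Wu et al. (2023) extended exponential oversmoothing to attention, under boundedness assumptions that keep the attention coefficients on edges away from zero. The recent bounds of Ed-dib and Aboussalah (2026) concern contractive networks with a propagation matrix. These hypotheses do not cover maxima with Gaussian weights, and we show that the conclusion can fail there.

**Random initialization.** Epping et al. (2024) found that infinitely wide graph convolutional networks with a saturating activation avoid oversmoothing when the weight variance is large. That mechanism is unavailable for bias-free ReLU networks, in which the variance only rescales the features. With mean aggregation these networks oversmooth at every variance (Remark 2.1). In our examples the aggregation itself sustains the differences between nodes.

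**Gaussian maxima and convex sets.** Our upper estimates bound the increment selected by a maximum by the largest available increment, as Tseran and Montúfar (2023) do for maxout layers. Our lower estimates use the many convex sets obtained by adding or omitting disjoint caps, the idea behind the entropy lower bounds of Dudley (1974) and Bronshtein (1976). We build a graph in which the network keeps regenerating such a family of convex sets at a growing scale.

**Contributions.**

- At **finite width**, we prove exact collapse on every connected graph (Theorem 3.1).
- At **infinite width**, we show that oversmoothing fails for every nonconstant input on a directed graph with eight vertices, using the identity activation (Proposition 3.2). It also fails for an open set of inputs on an undirected graph with self-loops, using ReLU, leaky ReLU or the identity (Theorem 3.3).
- We derive **two implications**. The worst-case collapse depth is $e^{\Theta(n)}$ (Corollary 4.1), and the largest variance that is safe for all graphs with at most $N$ vertices is $(\log N)^{-\Theta(1)}$ (Corollary 4.2).

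## 2 Preliminaries

**Architecture.** Let $G=(V,E)$ be a finite connected undirected graph with at least two vertices. The set $N[v]$ consists of $v$ and its neighbors, so every node has a self-loop. We do not count these loops in $E$. Fix $\alpha\in[0,1]$ and put $\sigma(s)=\max\{s,\alpha s\}$. Given inputs $\mathbf x_v^0\in\mathbb R^{n_0}$, the network of width $n$ computes

$$\mathbf x_v^{t+1}=\max_{u\in N[v]}\sigma\big(W^{t+1}\mathbf x_u^t\big)\in\mathbb R^n,$$

with $\sigma$ and the maximum applied coordinatewise. All weights are independent Gaussians with mean zero and variance $c/n$. Changing $c$ multiplies layer $t$ by $c^{t/2}$, so we take $c=1$ except where $c$ is mentioned.

**Infinite width.** Let $K^t$ be the Gram matrix of $(\mathbf x_v^t)_{v\in V}$. For $Z\in\mathbb R^V$ put $m(Z)_v=\sigma(\max_{u\in N[v]}Z_u)$. Given the earlier layers, $K^{t+1}$ is the average of $n$ independent copies of $m(Z)m(Z)^\top$ with $Z\sim\mathcal N(0,K^t)$. The infinite-width network is the recursion

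$$K^{t+1}=\mathcal T(K^t),\qquad \mathcal T(K)=\mathbb E_{Z\sim\mathcal N(0,K)}\big[m(Z)m(Z)^\top\big].$$

At infinite width, norms, distances and cosines of features are read from $K^t$.

**Oversmoothing.** The *collapse depth* $\tau$ is the first layer at which all features are equal. We say that the infinite-width network *oversmooths* if $\cos(\mathbf x_u^t,\mathbf x_v^t)\to1$ for all $u,v$. This notion does not depend on $c$. It holds whenever the diameter of the feature set becomes negligible compared with the largest feature norm.

**Remark 2.1 (Mean aggregation).** For comparison, consider the infinite-width limit of $\mathbf x_v\mapsto\sigma(W\sum_uP_{vu}\mathbf x_u)$, where $P$ averages over $N[v]$. Let $\pi$ be the stationary distribution of $P$ and $\lambda<1$ its second largest eigenvalue modulus. Write $\sigma(s)=\frac{1+\alpha}2s+\frac{1-\alpha}2|s|$. This shows that at $c=2/(1+\alpha^2)$ the map $\mathbf x\mapsto\sigma(W\mathbf x)$ preserves norms and does not decrease inner products. Each layer therefore multiplies the $\pi$-variance of the features by at most $\lambda^2$ and does not shorten their $\pi$-mean. If the input has nonzero $\pi$-mean, all cosines tend to $1$ exponentially fast, for every $c$.

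## 3 Results

### 3.1 Collapse at Finite Width

**Theorem 3.1 (Exact collapse).** *Let $G$ have $N$ vertices and diameter $\Delta$. For every input, width $n$ and integer $k\geq1$,*

$$\Pr(\tau>k\Delta)\le\big(1-2^{-nN\Delta}\big)^k .$$

*The same bound holds for any nondecreasing activation and with arbitrary fixed biases.*

The proof is in Appendix B. It waits for one node to be largest in all channels for $\Delta$ consecutive layers. This event is exponentially rare in $n$, which raises the question of whether a faster mechanism always exists.

### 3.2 A Directed Graph with Eight Vertices

**Proposition 3.2 (Directed example).** *Let $\alpha=1$ and $V=\{0,\dots,7\}$, with $N[0]=V$ and $N[i]=\{i-1\}$ for $i\ge1$. For every nonconstant input to the infinite-width network, all pairwise distances grow exponentially. Moreover, $\cos(\mathbf x_0^t,\mathbf x_1^t)\le1-\kappa$ for all large $t$, where $\kappa>0$ is an absolute constant.*

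The proof is in Appendix B. A maximum of centered Gaussian variables has a positive mean, the Gaussian width of the features being aggregated. This mean adds a new direction to the feature of node $0$. The other nodes store the recent features of node $0$, and eight separated points have a width larger than their separation.

### 3.3 Undirected Graphs

The directed example needs edges that carry information one way and without loss. The setting of Section 2 has no such edges. Our main result shows that oversmoothing fails there too.

**Theorem 3.3 (Failure of oversmoothing).** *For every $\alpha\in[0,1]$ and $\Lambda>1$ there are a connected undirected graph $G=(V,E)$ and a set $E'\subset E$ with $|E'|\ge|E|/7$ with the following property. For each $n_0\ge|V|$ there is a nonempty open set of inputs on which the infinite-width network satisfies*

$$\cos(\mathbf x_u^t,\mathbf x_v^t)\le\tfrac45\quad\text{and}\quad\|\mathbf x_u^t-\mathbf x_v^t\|\ge\Lambda^t\qquad\text{for all }uv\in E' \tag{1}$$

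*at every depth $t\geq 0$. On the same inputs, the network of width $n$ satisfies (1) for all $t\le L$ with probability at least $1-CLe^{-\kappa n}$. The constants $C,\kappa>0$ depend only on $G$ and $\alpha$.*

The proof occupies Appendices C–F. The graph consists of hub vertices and many trees, whose leaves read from hubs and whose roots report to hubs. The features go through the following cycle.

1. The hub features densely fill a line segment.
2. Maxima over pairs of hubs fill a planar region.
3. Maxima over polygons in this region include the vertices of a box of dimension $\nu$.
4. Maxima over subsets of these vertices form a set whose Gaussian width is at least $2^{\nu/2}/\mathrm{poly}(\nu)$ times the length of the segment.
5. The hubs take maxima over larger and larger parts of this set, which produces a much longer dense segment.

Since edges are undirected, information also runs backwards through the cycle. We track it through a separation of scales. Its leading effect is to multiply the forward signal by fixed random gates, each of which is open with positive probability.

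## 4 Implications for Depth and Initialization

**Corollary 4.1 (Collapse depth).** *On every fixed connected graph, $\tau\le e^{Cn}$ with probability tending to $1$ as $n\to\infty$. For the graph and inputs of Theorem 3.3, also $\tau\ge e^{\kappa n}$ with probability tending to $1$. The constants $C,\kappa>0$ do not depend on $n$.*

With mean aggregation, the variance $c=2/(1+\alpha^2)$ keeps the features bounded on every graph. A max-aggregation network whose features have collapsed acts as an ordinary feedforward network, so one might hope that the same choice works after a transient. No constant works.

**Corollary 4.2 (Safe variance).** *Let $c_*(N)$ be the supremum of all $c$ for which the infinite-width features remain bounded for every input on every connected graph with at most $N$ vertices. There is an absolute constant $\kappa>0$ such that, for large $N$,*

$$\kappa(\log N)^{-1}\le c_*(N)\le(\log N)^{-1/37}.$$

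Both corollaries are proved in Appendix F.

## 5 Discussion

Random max-aggregation networks always collapse at fixed width. They admit no general oversmoothing bound that is uniform in the width, even if the bound is allowed to depend arbitrarily on the graph. The obstruction is that a maximum responds to the Gaussian width of a neighborhood, which can be far larger than its diameter.

**Limitations.** The undirected graph is extremely large and has very uneven degrees. The theorem covers an open set of inputs, and we do not claim that it describes typical graphs or inputs. It concerns initialization, without biases, normalization layers or residual connections.

**Future work.** It remains to decide whether undirected graphs of bounded degree always oversmooth at infinite width, and to find the exact exponent in Corollary 4.2.

# Appendix

Appendix A collects Gaussian tools, and Appendix B proves Theorem 3.1 and Proposition 3.2. Appendix C defines the undirected graph. Appendix D analyzes an idealized signal, and Appendix E shows that the network follows it. Appendix F completes the remaining proofs. The constants $C,\kappa>0$ may change from line to line.

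## A Basics

Let $\mathcal H$ be the $L^2$ space of a sequence $Z_1,Z_2,\dots$ of independent standard Gaussians. Fix an orthonormal basis of $\mathcal H$, and let $g:\mathcal H\to\mathcal H$ be the linear isometry sending the $i$th basis vector to $Z_i$. The variables $gh$, $h\in\mathcal H$, are jointly Gaussian and centered, with $\mathbb E[gh\cdot gh']=\langle h,h'\rangle$.

A *configuration* is a family $h=(h_v)_{v\in V}$ in $\mathcal H$, and $\|h\|_\infty=\max_v\|h_v\|$. If $h$ has Gram matrix $K$, then

$$\mathcal M(h)_v=\sigma\Big(\max_{u\in N[v]}gh_u\Big)$$

has Gram matrix $\mathcal T(K)$. We write $\mathbf 1$ for the constant function, $1\{\cdot\}$ for indicators, and $s_\pm=\max\{\pm s,0\}$. The *width* of a finite nonempty set $S\subset\mathcal H$ is $w(S)=\mathbb E\max_{h\in S}gh$. It is nonnegative and translation invariant.

**Lemma A.1.** *Let $R=\max_{h\in S}\|h\|$.*

1. *$w(S)\le R\sqrt{2\log|S|}$. Consequently, two families of $k$ vectors that differ termwise by at most $\varepsilon$ have widths differing by at most $\varepsilon\sqrt{2\log k}$.*
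2. *$\big\|\max_{h\in S}|gh|\big\|_{L^4}\le CR\sqrt{\log(2|S|)}$.*
3. *$\|\sigma(\max_{h\in S}gh)-w(S)\mathbf 1\|\le R$.*
4. *If $S=S_1\cup\dots\cup S_k$, then $0\le w(S)-\max_iw(S_i)\le R\sqrt{2\log k}$.*
5. *If $\|h_i-h_j\|\le\|h_i'-h_j'\|$ for all $i,j$, then $w(\{h_i\})\le w(\{h_i'\})$.*

*Proof.* Items 1 and 2 are the usual Gaussian maximal inequalities. Item 3 follows from the Gaussian Poincaré inequality, since $\sigma$ is 1-Lipschitz and fixes $w(S)\ge0$. For item 4, Gaussian concentration makes each variable $\max_{h\in S_i}gh-w(S_i)$ subgaussian with variance proxy $R^2$. Item 5 is the Sudakov–Fernique inequality. See Boucheron et al. (2013) and Vershynin (2018). ∎

Item 2 gives, for any two families of $k$ vectors,

$$\Big\|\max_igh_i-\max_igh_i'\Big\|\le\Big\|\max_i|g(h_i-h_i')|\Big\|\le C\sqrt{\log(2k)}\,\max_i\|h_i-h_i'\| . \tag{2}$$

The same bound holds after applying $\sigma$ to both maxima. This is a finite-difference form of the order-statistic bound of Tseran and Montúfar (2023).

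**Lemma A.2.** *If $h$ has Gram matrix $K$ and $K'$ is positive semidefinite, then some configuration $h'$ with Gram matrix $K'$ satisfies $\|h-h'\|_\infty\le\|K-K'\|_{\rm op}^{1/2}$.*

*Proof.* Choose a linear isometry $\iota:\mathbb R^V\to\mathcal H$ with $\iota K^{1/2}e_v=h_v$, and put $h_v'=\iota K'^{1/2}e_v$. Then use $\|K^{1/2}-K'^{1/2}\|_{\rm op}\le\|K-K'\|_{\rm op}^{1/2}$ (Bhatia, 1997, Section X.1). ∎

Define $u_0=\mathbf 1$ and $u_{k+1}=(gu_k)_+$. Let $\mathcal Z\subset\mathcal H$ be the subspace of functions that vanish on the event $\{gu_0>0,\dots,gu_4>0\}$.

**Lemma A.3.** *The vectors $u_k$ are linearly independent, $\operatorname{span}(u_0,\dots,u_5)\cap\mathcal Z=\{0\}$, and $\cos(u_3,u_4)<0.77$.*

*Proof.* Suppose $u_0,\dots,u_k$ are independent. Then $(gu_0,\dots,gu_k)$ has a positive density. On the event that all its coordinates are positive,

$$\sum_{i\le k+1}\beta_iu_i=\beta_0+\sum_{i\le k}\beta_{i+1}\,gu_i.$$

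This vanishes almost everywhere on the event only if $\beta=0$. Induction gives the first claim, and the case $k=4$ gives the second.

The numbers $\rho_k=\cos(u_k,u_{k+1})$ satisfy $\rho_0=\pi^{-1/2}$. By the arc-cosine formula of Cho and Saul (2009),

$$\rho_{k+1}=\frac{\sqrt{1-\rho_k^2}+(\pi-\arccos\rho_k)\rho_k}{\pi}.$$

To three decimals, $\rho_1,\rho_2,\rho_3$ are $0.653$, $0.715$, $0.761$. ∎

## B Finite Width and the Directed Example

*Proof of Theorem 3.1.* Say that $v$ *leads* at layer $t$ if $W^t\mathbf x_v^{t-1}\ge W^t\mathbf x_u^{t-1}$ coordinatewise for all $u\in V$. Given layer $t-1$, some vertex $v$ attains the maximum for a single random row with probability at least $1/N$. This vertex leads with probability at least $N^{-n}\ge2^{-nN}$.

Suppose $v$ leads at layer $t$. The activation is nondecreasing and $v\in N[v]$, so all vectors $\mathbf x_v^t-\mathbf x_u^t$ have nonnegative entries. Their products with a new Gaussian row are therefore nonnegatively correlated. By Slepian's inequality, these products are all nonnegative with probability at least $2^{-N}$. So $v$ leads at layer $t+1$ with conditional probability at least $2^{-nN}$.

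If $v$ leads at layer $t$ and $\mathbf x_u^{t-1}=\mathbf x_v^{t-1}$, then every vertex of $N[u]$ has feature $\mathbf x_v^t$ at layer $t$. After $\Delta$ consecutive leads all features agree, and they agree from then on. Each block of $\Delta$ layers thus produces collapse with conditional probability at least $2^{-nN\Delta}$. ∎

*Proof of Proposition 3.2.* Let $h^{t+1}=\mathcal M(h^t)$ represent the network. Let $\delta_t$, $d_t$ and $\omega_t$ be the smallest pairwise distance, the diameter and the width of $h^t$. The function $h_0^{t+1}$ has mean $\omega_t$, while $h_i^{t+1}=gh_{i-1}^t$ is centered for $i\ge1$. Hence, for $i,j\geq1$,

$$\|h_0^{t+1}-h_i^{t+1}\|\ge\omega_t,\qquad\|h_i^{t+1}-h_j^{t+1}\|=\|h_{i-1}^t-h_{j-1}^t\| .$$

It follows that $\delta_{t+1}\ge\min\{\delta_t,\omega_t\}$ and $\delta_{t+7}\ge\min\{\omega_t,\dots,\omega_{t+6}\}$. Since $d_{t+1}\ge\omega_t\ge d_t/\sqrt{2\pi}$, we get $\delta_{t+7}\ge\kappa d_t>0$.

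The expected maximum of eight independent standard Gaussians exceeds $1.423$. By Lemma A.1(5), $\omega_t\ge1.423\,\delta_t/\sqrt2\ge1.006\,\delta_t$. So $\delta_t$ is nondecreasing and $\delta_{t+7}\ge1.006\,\delta_t$, which proves exponential growth.

By (2), $\|h_v^{t+1}-gh_0^t\|\le Cd_t$ for all $v$. Thus $d_{t+1}\le Cd_t$ and

$$\|h_0^t\|-\|h_0^0\|\le C\sum_{s<t}d_s\le C\sum_{s<t}\delta_{s+7}\le C\delta_{t+6}\le Cd_{t-1}\le C\omega_{t-1}.$$

For large $t$, the component $\omega_{t-1}$ of $h_0^t$ along $\mathbf 1$ is therefore at least $\kappa\|h_0^t\|$. The nonzero vector $h_1^t$ is orthogonal to $\mathbf 1$, and the cosine bound follows. ∎

## C The Graph

Let $\ell$ be a power of two, sufficiently large in terms of $\alpha$ and $\Lambda$. Set

$$\mu=2^\ell,\qquad M=72\ell+1,\qquad J_D=\mu^{4D+4}\ \ (D=6,8),\qquad J_*=\mu^{34}.$$

The graph $G_\ell$ has an *apex* $z$ and a set of *hubs*

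$$Q=\{(D,j):\ D\in\{6,8\},\ j\in\mathbb N,\ \ell^{-12}J_D\le j\le J_D\}.$$

A *class* is an element of $Q\cup\{(6,J_*)\}$.

Let $T_{D,j}$ be the following rooted tree with levels $1,\dots,D$.

- The root, at level 1, has $j$ children.
- Each vertex at level 2 has $M$ children.
- Each vertex at level 3 has two children.
- Each vertex at levels $4,\dots,D-1$ has one child.

A *labelling* assigns a hub to each leaf, with repetitions allowed. For every class $(D,j)$ and every labelling, $G_\ell$ contains a separate copy of $T_{D,j}$. Each leaf is joined to the hub that labels it. The root is joined to $z$, and also to the hub $(D,j)$ if $(D,j)\in Q$.

The graph is connected, and tree vertices have degree at most $\mu^{36}+2$. The class $(D,j)$ contains

$$|Q|^{2Mj}\le\exp(C\ell^2j) \tag{3}$$

trees. Let $E'$ consist of all edges between levels 3 and 4. A tree of class $(D,j)$ contributes $2Mj$ edges to $E'$ and at most $2+j+13Mj\le14Mj$ edges to $E$. Hence $|E'|\ge|E|/7$.

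## D Ideal Signals

Constants in this appendix depend only on $\alpha$. For $1\le k\le4$ define the gate

$$\chi_k=1\{gu_{k-1}<0,\ gu_k<0\}\,\big(1\{gu_{k+1}>0\}+\alpha\,1\{gu_{k+1}<0\}\big).$$

It takes values in $[0,1]$ and equals $1$ on the event $E_k=\{gu_{k-1}<0,\ gu_k<0,\ gu_{k+1}>0\}$. This event has positive probability by Lemma A.3. For level $k$ of a tree with $D$ levels and $S\in\mathcal H$, put

$$\Psi_k(S)=\begin{cases}S_+,&k\ge D/2+2,\\ 1\{gu_{k-1}<0\}\,S_+,&k=D/2+1,\\ \chi_kS,&k\le D/2.\end{cases}$$

Given numbers $a_q\ge0$ for $q\in Q$, we define the *ideal signal* on a labelled tree from the leaves upward. Regard the label $q$ of a leaf as its only child, with signal $a_q\mathbf 1$. For $v$ at level $k$, set

$$f_v=\Psi_k\Big(\max_{v'\text{ child of }v}gf_{v'}\Big).$$

**Lemma D.1 (Widths of the root signals).** *Suppose that all $a_q\in[0,b]$ and that every point of $[b/4,b]$ is within $\mu^{-1/20}b$ of some $a_q$. Fix $D\in\{6,8\}$. For $j\le\mu^{36}$, let $w_j$ be the width of the set of ideal root signals of $T_{D,j}$ over all labellings. Then:*

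1. *$w_j\le Cb\,\ell^{3/2}\sqrt j$.*
2. *$w_j\le w_{j+1}\le w_j+Cb\,\ell^{3/2}$ for $j<\mu^{36}$.*
3. *$w_j\ge\kappa b\,\ell^{-7/2}\sqrt j$ whenever $j\ge\mu$ is a power of two.*

*Proof.* **Levels 4 and 3.** A level-4 vertex above a leaf with value $a$ has signal $a\phi$, where

$$\phi=1\{gu_3<0\}(gu_2)_+\quad(D=6),\qquad\phi=\chi_4\,g\big[1\{gu_4<0\}(gu_3)_+\big]\quad(D=8).$$

In both cases $\phi\in\mathcal Z$, and $\phi\ne0$ by Lemma A.3. The same lemma shows that $(g\phi,gu_2,gu_3,gu_4)$ is a nondegenerate Gaussian vector. So $\phi^+=\chi_3(g\phi)_+$ and $\phi^-=\chi_3(g\phi)_-$ are nonzero. They lie in $\mathcal Z$ and have disjoint supports.

A level-3 vertex with leaf values $a\ge a'$ has signal $a\phi^+-a'\phi^-$. Put $X=g\phi^+$ and $Y=g\phi^-$. By Lemma A.3 again, $(X,Y,gu_1,gu_2,gu_3)$ is nondegenerate, and its law does not depend on $\ell$. Therefore

$$\Pr\big(E_2\cap\{(X,Y)\in B\}\big)\ge\kappa\operatorname{area}(B)\qquad\text{for Borel }B\subset[0,2]^2. \tag{4}$$

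**Upper bounds.** Let $\mathcal Y$ be the set of possible level-2 signals. Its elements are bounded pointwise by $b(|X|+|Y|)$, and $\log|\mathcal Y|\le C\ell^2$. The set of root signals is

$$\mathcal F_j=\Big\{\chi_1\max_{i\le j}gy_i:\ y_1,\dots,y_j\in\mathcal Y\Big\}.$$

Its elements have norm at most $Cb\sqrt\ell$ by Lemma A.1(2), so Lemma A.1(1) gives item 1.

We have $\mathcal F_j\subset\mathcal F_{j+1}$. Moreover, $\mathcal F_{j+1}$ is the union, over $y\in\mathcal Y$, of the images of $\mathcal F_j$ under the 1-Lipschitz maps $f\mapsto\max\{f,\chi_1gy\}$. Lemma A.1(4) and (5) give item 2.

**A box at level 2.** Let $j=2^\nu$, so that $\ell\le\nu\le36\ell$. For now, allow arbitrary leaf values in $[b/4,b]$. For $\theta\in[0,1]$, the values $a=b(1+\theta)/2$ and $a'=b(1+\theta^2)/4$ produce a level-3 signal whose image under $g$ is

$$b\Big(\frac X2-\frac Y4+\frac{\theta X}2-\frac{\theta^2Y}4\Big). \tag{5}$$

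Put $\theta_i=(2i-1)/(2\nu)$. For $I\subset\{1,\dots,\nu\}$, let $y_I$ be the signal of a level-2 vertex whose children use the parameters $0,1/\nu,\dots,1$ together with $\theta_i$ for $i\in I$. There are at most $2\nu+1\le M$ parameters, and the remaining children repeat one of them.

If $Y\le0$, then (5) is convex in $\theta$ and is maximized at $0$ or $1$. If $Y>0$, it equals $-\frac{bY}4(\theta-X/Y)^2$ plus a term that does not depend on $\theta$, so the parameter nearest to $X/Y$ wins. Consequently,

$$y_I=y_\emptyset+\sum_{i\in I}d_i,\qquad d_i=\chi_2\,1\{Y>0\}\,\frac{bY}{4\nu}\Big(\frac1{4\nu}-\Big|\frac XY-\theta_i\Big|\Big)_+ .$$

The $d_i$ have disjoint supports, so they are orthogonal. The region $\{1\le Y\le2,\ |X/Y-\theta_i|\le1/(8\nu)\}$ lies in $[0,2]^2$ and has area at least $1/(4\nu)$. On its intersection with $E_2$ we have $d_i\ge b/(32\nu^2)$. By (4),

$$\|d_i\|\ge\kappa b\nu^{-5/2}.$$

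**Subsets of the box.** The variables $gd_i$ are independent centered Gaussians. So the disjoint events

$$O_I=\{gd_i>0\text{ exactly for }i\in I\}$$

each have probability $1/j$. Let $\eta=\kappa'b\nu^{-7/2}$, with $\kappa'$ small enough that a union bound gives $\Pr(\min_i|gd_i|<\eta)\le\Pr(E_1)/2$. Put $F=E_1\cap\{\min_i|gd_i|\ge\eta\}$. On $F\cap O_I$, the gate $\chi_1$ equals $1$, and $gy_I$ exceeds every other $gy_{I'}$ by at least $\eta$.

For a collection $\mathcal I$ of subsets with $\emptyset\in\mathcal I$, consider $f_{\mathcal I}=\chi_1\max_{I\in\mathcal I}gy_I$. This is a root signal, because $|\mathcal I|\le j$. If $I$ belongs to exactly one of $\mathcal I$ and $\mathcal I'$, then $|f_{\mathcal I}-f_{\mathcal I'}|\ge\eta$ on $F\cap O_I$. Hence

$$\|f_{\mathcal I}-f_{\mathcal I'}\|^2\ge\sum_{I\in\mathcal I\triangle\mathcal I'}\beta_I^2,\qquad\beta_I=\eta\sqrt{\Pr(F\cap O_I)}\ge\eta\sqrt j\,\Pr(F\cap O_I).$$

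Compare with the process $\sum_{I\in\mathcal I}\beta_IZ_I$, where the $Z_I$ are independent standard Gaussians. Lemma A.1(5) gives

$$w(\{f_{\mathcal I}\})\ge\sum_{I\ne\emptyset}\frac{\beta_I}{\sqrt{2\pi}}\ge\frac{\eta\sqrt j}{\sqrt{2\pi}}\Big(\frac{\Pr(E_1)}2-\frac1j\Big)\ge\kappa b\,\ell^{-7/2}\sqrt j .$$

Finally, replace every leaf value by a nearest $a_q$. By (2), each of the at most $2^j$ signals $f_{\mathcal I}$ moves by at most $Cb\ell\mu^{-1/20}$. The width changes by at most $Cb\ell\mu^{-1/20}\sqrt j$, which is negligible for large $\ell$. This proves item 3. ∎

## E One Step of the Recursion

We divide by $\mu^2$ at each layer and allow small errors, so that the argument also covers finite width. A step from $h^t$ to $h^{t+1}$ is *accurate at $v$* if

$$\|h_v^{t+1}-\mu^{-2}\mathcal M(h^t)_v\|\le\mu^{-40}\|h^t\|_\infty .$$

Let $(a_q)_{q\in Q}$ and $\zeta$ be positive numbers, and put $b=\max_qa_q$. A configuration $h$ is *regular with these amplitudes* if the following hold.

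- **(R1)** $\|h_q-a_q\mathbf 1\|\le\mu^{-1/2}b$ for every hub $q$, and $\|\mu^{-3}h_z-\zeta\mathbf 1\|\le\mu^{-1/2}b$.
- **(R2)** Every point of $[b/4,b]$ is within $\mu^{-1/20}b$ of some $a_q$.
- **(R3)** $\|h_v\|\le\mu^2b$ for every tree vertex $v$.

**Proposition E.1 (Regularity is preserved).** *Let $A=10^5$, and let $\ell$ be sufficiently large. Suppose $h^0,\dots,h^{100}$ are regular, with all amplitudes $a_q^t,\zeta_t$ in $[\ell^{-A}B,\ell^AB]$ for some $B>0$, and put $b_t=\max_q a_q^t$. Suppose the steps between these configurations are accurate at all tree vertices. Then every vertex $v$ at level $k\le4$ satisfies*

$$\big\|\mu^{2k-3}\zeta_{100-k}^{-1}\,h_v^{100}-u_k\big\|\le\mu^{-1/4}. \tag{6}$$

*If the step to $h^{101}$ is accurate at every vertex, then $h^{101}$ is regular, and for $t=101$,*

$$\ell^{-4}\le\frac{b_t}{\max\{b_{t-7},b_{t-9}\}}\le\ell^4,\qquad\ell^{-4}\le\frac{\zeta_t}{b_{t-7}}\le\ell^4,\qquad\min_qa_q^t\ge\ell^{-10}\min\{b_{t-7},b_{t-9}\}. \tag{7}$$

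*Proof.* By homogeneity, take $B=1$. We write $\tilde O(x)$ for a number or vector of norm at most $C\ell^Cx$, with $C$ depending only on $\alpha$. All features up to time 100 are $\tilde O(\mu^3)$, so the error in an accurate step is $\tilde O(\mu^{-37})$.

**Step 1: propagation inside a tree.** Consider a subtree, and regard each edge leaving it as supplying an external input. Take two evolutions on this subtree, with states and inputs of size $\tilde O(\mu^3)$ and step errors $\tilde O(\mu^{-37})$. Let $\Delta_v^t$ be the norm of their difference at a vertex $v$, and $\Delta_e^t$ the norm of the difference of their inputs on an edge $e$.

By (2), $\Delta_v^{t+1}$ is at most $C\sqrt\ell\,\mu^{-2}$ times the largest difference that $v$ sees at time $t$, plus $\tilde O(\mu^{-37})$. Twenty iterations give, for $t\ge20$,

$$\Delta_v^t=\tilde O\Big(\mu^{-37}+\max_e\ \max_{d(v,e)\le i\le20}\mu^{-2i}\Delta_e^{t-i}\Big). \tag{8}$$

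Here $d(v,e)$ is one plus the distance, within the subtree, from $v$ to the endpoint of $e$.

**Step 2: the backward flow.** Fix a class $(D,j)$. Define a reference evolution on $T_{D,j}$ that starts from zero and has no step errors. It receives the actual inputs at the root and zero inputs at the leaves. Its value $r_k^t$ depends only on the level $k$, and

$$r_k^{t+1}=\mu^{-2}\sigma\big(\max\{gr_{k-1}^t,\,gr_k^t,\,gr_{k+1}^t\}\big),\qquad r_0^t=h_z^t,\quad r_{D+1}^t=0 .$$

When $k=1$ and $q=(D,j)\in Q$, the maximum has the additional entry $gh_q^t$.

Comparing with the zero evolution in (8) gives $r_k^t=\tilde O(\mu^{3-2k})$ for $t\ge20$. We may therefore replace all entries of the maximum except $gr_{k-1}^t$ by zero, which changes $r_k^{t+1}$ by $\tilde O(\mu^{1-2k})$. Induction on $k$, starting from (R1), yields

$$r_k^t=\mu^{3-2k}\zeta_{t-k}\,(u_k+\varepsilon_k^t),\qquad\varepsilon_k^t=\tilde O(\mu^{-1/2}),\qquad0\le k\le D,\quad t\ge20+k. \tag{9}$$

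Next compare an actual tree of this class with the reference. Only the leaf inputs differ, and they differ by $\tilde O(1)$. So for $v$ at level $k$ and $t\ge20$,

$$\xi_v^t:=\mu^{2(D+1-k)}(h_v^t-r_k^t)=\tilde O(1). \tag{10}$$

For $k\le4$ and $D\ge6$ we have $\mu^{-2(D+1-k)}\le\mu^{-1}\mu^{3-2k}$. Thus (9) and (10) prove (6).

**Step 3: the forward signal.** As in Appendix D, regard the label $q$ of a leaf as its child, with $\xi_q^t=h_q^t$. Let $v$ be at level $k$, let $30\le t\le99$, and put

$$S=\max_{v'\text{ child of }v}g\xi_{v'}^t.$$

By (10) and Lemma A.1(2), $\|S\|_{L^4}=\tilde O(1)$. We claim that

$$\xi_v^{t+1}=\Psi_k(S)+\tilde O(\mu^{-1/16}). \tag{11}$$

Write $R_i=\mu^{2(D-k)}gr_i^t$. Replacing the features of $v$ and its parent by their reference values, we get from (10)

$$\xi_v^{t+1}=\sigma\big(\max\{R_{k-1},R_k,R_{k+1}+S\}\big)-\sigma\big(\max\{R_{k-1},R_k,R_{k+1}\}\big)+\tilde O(\mu^{-2}). \tag{12}$$

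For a root joined to a hub $q$, both maxima also contain $R'=\mu^{2D-2}gh_q^t$. In that case write $h_q^t=a_q^t(u_0+\varepsilon')$, where $\varepsilon'=\tilde O(\mu^{-1/2})$.

Let $\mathcal G$ be the event on which all of the following hold, for $0\le i\le D$:

$$2\mu^{-1/4}\le|gu_i|\le\mu^{1/4},\qquad|g\varepsilon_i^t|\le\mu^{-1/4},\qquad |g\varepsilon'|\le\mu^{-1/4},\qquad|S|\le\mu^{1/4}.$$

Each $gu_i$ is Gaussian with a fixed positive variance. Together with Chebyshev's inequality, this gives $\Pr(\mathcal G^c)=\tilde O(\mu^{-1/4})$.

Put $p_i=2(D-k)+3-2i$. On $\mathcal G$, the variable $R_i$ has the sign of $gu_i$, and $|R_i|$ lies between $\mu^{p_i-1/4}$ and $\mu^{p_i+1/4}$ up to powers of $\ell$. The same holds for $R'$, with the sign of $gu_0$ and the exponent $2D-2$. There are three cases.

- **$k\ge D/2+2$.** All three $R_i$ have norm $\tilde O(\mu^{-3})$. Replacing them by zero turns the difference in (12) into $S_+$.

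- **$k=D/2+1$.** Here $p_{k-1}=1$, while $R_k$ and $R_{k+1}$ have norm $\tilde O(\mu^{-1})$. Replace the latter two by zero. On $\mathcal G$ we have $|R_{k-1}|>|S|$, so the difference becomes $1\{gu_{k-1}<0\}S_+$.

- **$k\le D/2$.** Here $p_{k+1}\ge1$, and every other entry, including $R'$, has exponent at least $p_{k+1}+1$. On $\mathcal G$ we thus have $|S|<|R_{k+1}|$, and every other entry exceeds $2|R_{k+1}|$ in absolute value. If $gu_{k-1}>0$ or $gu_k>0$, both maxima are attained by another entry and the difference is zero. Otherwise all other entries are negative, and the difference is $\sigma(R_{k+1}+S)-\sigma(R_{k+1})$. This equals $S$ if $gu_{k+1}>0$ and $\alpha S$ if $gu_{k+1}<0$. So the difference is $\chi_kS$ on $\mathcal G$.

In each case, both the difference and $\Psi_k(S)$ are bounded everywhere by $|S|$. The contribution of $\mathcal G^c$ to the error is therefore at most $2\|S\|_{L^4}\Pr(\mathcal G^c)^{1/4}=\tilde O(\mu^{-1/16})$. This proves (11).

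Now apply (11) from the leaves to the root, using (R1), (2) and the fact that each $\Psi_k$ is 1-Lipschitz. For every root $v$ we obtain

$$\xi_v^{100}=f_v+\tilde O(\mu^{-1/16}),$$

where $f$ is the ideal signal for the amplitudes $(a_q^{100-D})_q$. Let $w_{D,j}$ be the corresponding width from Lemma D.1, and let $\mathcal R_{D,j}$ be the set of root features of the class at time 100. These features have the form $r_1^{100}+\mu^{-2D}\xi_v^{100}$, and $\mu^{2D+2}=\sqrt{J_D}$. Translation invariance, (3) and Lemma A.1(1) give

$$\mu^{-2}w(\mathcal R_{D,j})=J_D^{-1/2}\Big(w_{D,j}+\tilde O\big(\mu^{-1/16}\sqrt j\big)\Big). \tag{13}$$

**Step 4: the leaves have small width.** Put two leaves in the same group if their trees have the same class, the subtrees rooted at their level-2 ancestors have the same labelling, and they occupy the same position in these subtrees. There are at most $\exp(C\ell^2)$ groups.

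Given two leaves in one group, apply (8) to their two subtrees. The leaf inputs agree. The inputs from the two roots differ by $\tilde O(\mu^{-2D})$, by (10), and enter at distance $D-1$. So at time 100 the two leaves differ by $\tilde O(\mu^{2-4D})$.

By (3), the logarithm of the size of a group is $\tilde O(j)$. Each group therefore has width $\tilde O(\mu^{2-4D}\sqrt j)$. This is $\tilde O(\mu^{-5})$, since $\sqrt j\le\mu^{17}$ for $D=6$ and $\sqrt j\le\mu^{18}$ for $D=8$.

**Step 5: the new amplitudes.** For a hub $q=(D,j)$, define $a_q^{101}=\mu^{-2}w(\{h_v^{100}:v\in N[q]\})$. The set $N[q]$ consists of $q$, the roots of its class, and some groups of leaves. All these features have norm $\tilde O(\mu)$. By Lemma A.1(3) and (4), Step 4 and (13),

$$h_q^{101}=a_q^{101}\mathbf 1+\tilde O(\mu^{-1}),\qquad a_q^{101}=J_D^{-1/2}w_{D,j}+\tilde O(\mu^{-1/16}). \tag{14}$$

Define $\zeta_{101}=\mu^{-5}w(\{h_v^{100}:v\in N[z]\})$. These features have norm $\tilde O(\mu^3)$. The roots of each class in $Q$ have width $\tilde O(\mu^2)$, by (13) and Lemma D.1(1). For the remaining class we have $\sqrt{J_*}=\mu^3\sqrt{J_6}$. The same argument gives

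$$\mu^{-3}h_z^{101}=\zeta_{101}\mathbf 1+\tilde O(\mu^{-2}),\qquad\zeta_{101}=J_*^{-1/2}w_{6,J_*}+\tilde O(\mu^{-1/16}). \tag{15}$$

The numbers $J_*$, $J_D$ and $\ell^{-12}J_D$ are powers of two. Lemma D.1 with $b=b_{100-D}$, together with (14) and (15), now gives (7) and (R1). Condition (R3) holds because (2) bounds every tree feature at time 101 by $\tilde O(\mu)$.

For (R2), choose $D$ so that $b_{101}$ is attained at a hub $(D,j)$. Lemma D.1 and (14) give $b_{101}\ge\kappa\ell^{-7/2}b_{100-D}$. They also show that the hub $(D,\ell^{-12}J_D)$ has amplitude at most $C\ell^{-9/2}b_{100-D}\le b_{101}/4$. By Lemma D.1(2) and (14), the amplitudes of $(D,j)$ and $(D,j+1)$ differ by $\tilde O(\mu^{-1/16})$, which is less than $\mu^{-1/20}b_{101}$. These amplitudes therefore cross $[b/4,b]$, for $b=b_{101}$, in steps small enough for (R2). ∎

## F Proofs of Theorem 3.3 and Its Corollaries

*Proof of Theorem 3.3.* **A starting history.** For $-101\le t\le-1$, prescribe $h_z^t=\mu^3\mathbf 1$ and $h_q^t=a_q\mathbf 1$, where the $a_q$ are equally spaced from $1/4$ to $1$. Start the tree vertices at zero at time $-101$, and update them exactly by $\mu^{-2}\mathcal M$. By (2), their norms stay below $C\sqrt\ell\,\mu$. These configurations are regular with $b_t=\zeta_t=1$. Extend the amplitudes with the same values to all negative times, so that (7) holds for $t<0$.

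**Induction.** Let $h^0,h^1,\dots$ be any continuation whose steps are accurate at every vertex. We show that each $h^t$ is regular and satisfies (7). Suppose this is known up to time $t$.

Fix $s\le t$ and put $B_s=\max\{b_{s-57},\dots,b_{s-49}\}$. The upper bound in (7) gives $b_{s-1},b_s\le\ell^{4\cdot49}B_s$. Every integer from 48 to 57 is a sum of at most eight terms equal to 7 or 9. So the lower bound in (7) gives $b_{s-1},b_s\ge\ell^{-4\cdot8}B_s$.

Consecutive values of $b$ thus differ by a factor of at most $\ell^{228}$. By (7), all amplitudes at times $t-100,\dots,t$ are within a factor $\ell^{228\cdot109+10}\le\ell^A$ of $b_t$. Proposition E.1 applies to this window and completes the induction.

**Conclusions for accurate sequences.** Estimate (6) now holds with any $t\ge0$ in place of 100. With Lemma A.3, it gives $\cos(h_u^t,h_v^t)\le4/5$ for all $uv\in E'$. By (7), $\zeta_{t-3}\ge\ell^{-4(t+1)}$. If $u$ is the endpoint at level 3, then for large $\ell$,

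$$\mu^{2t+4}\|h_u^t-h_v^t\|\ge\tfrac35\,\mu^{2t+4}\|h_u^t\|\ge\kappa\,\mu^{2t+1}\ell^{-4(t+1)}\ge\mu^t .$$

Choose $\ell$ so that $\mu\ge\Lambda$. It remains to represent $K^t$ as the Gram matrix of $\mu^{2t+4}h^t$ along an accurate sequence.

**Inputs and infinite width.** Let $K^*$ be the Gram matrix of $\mu^2\mathcal M(h^{-1})$. Consider the inputs with $\|K^0-K^*\|_{\rm op}<\mu^{-80}$. They form an open set, which is nonempty when $n_0\ge|V|$. By Lemma A.2, each such $K^0$ is the Gram matrix of $\mu^4h^0$ for some $h^0$ reached from $h^{-1}$ by a step that is accurate at every vertex. At infinite width, continue with $h^{t+1}=\mu^{-2}\mathcal M(h^t)$. This proves (1) for all $t$.

**Finite width.** Given $K^t$, each entry of $K^{t+1}-\mathcal T(K^t)$ is an average of $n$ independent centered variables. Their subexponential norms are at most $C\log(2|V|)\max_vK^t_{vv}$. Bernstein's inequality and a union bound over the entries show that

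$$\|K^{t+1}-\mathcal T(K^t)\|_{\rm op}\le\mu^{-80}\max_vK^t_{vv}$$

with conditional probability at least $1-Ce^{-\kappa n}$, where the constants now depend on $G_\ell$. On this event, Lemma A.2 provides a configuration $h^{t+1}$ that represents $K^{t+1}$ and satisfies

$$\|h^{t+1}-\mu^{-2}\mathcal M(h^t)\|_\infty\le\mu^{-42}\|h^t\|_\infty.$$

This step is accurate at every vertex. A union bound over $t<L$ finishes the proof. ∎

*Proof of Corollary 4.1.* Theorem 3.1 gives $\mathbb E\tau\le\Delta2^{nN\Delta}$, and Markov's inequality gives the upper bound. For the lower bound, apply Theorem 3.3 with $L=\lceil e^{\kappa n/2}\rceil$. ∎

*Proof of Corollary 4.2.* By (2), $\|\mathcal M(h)\|_\infty\le C\sqrt{\log(2N)}\,\|h\|_\infty$ on every graph with at most $N$ vertices. This gives the lower bound on $c_*(N)$.

For the upper bound, (3) gives $\log|V(G_\ell)|\le\mu^{37}$ for large $\ell$. Let $\ell$ be the largest power of two with $|V(G_\ell)|\le N$. Then $\log N\le\log|V(G_{2\ell})|\le\mu^{74}$. By the proof of Theorem 3.3, at variance $c$ some distances on $G_\ell$ are at least $(\sqrt c\,\mu)^t$ at layer $t$. Hence $c_*(N)\le\mu^{-2}\le(\log N)^{-1/37}$. ∎
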